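# Optimal Parallel Computation of Nonexpansive Semigroups and Their Integral Means in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity methods for split equilibrium problems and nonexpansive semigroups evaluate the integral mean of an orbit in every step. We determine how far this computation can be parallelized when the generator is accessible only through its resolvents. Consider an orbit with initial speed at most $M$ in a separable infinite-dimensional real Hilbert space. Allow $K$ rounds, each consisting of any finite number of resolvent evaluations with arbitrary positive parameters. The least worst-case error, both for the state at time $t$ and for the mean over $[0,t]$, has exact order $tM/K$ for maximal monotone generators and $tM/K^2$ for convex subdifferentials. The upper bounds are attained by a deterministic method, and the lower bounds hold also for randomized methods. The method reproduces $N$ successive resolvent steps, to accuracy $\varepsilon$ relative to the length of their path, in $O(\sqrt N\log(2/\varepsilon))$ rounds. These results concern the number of rounds, not the total work.

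## 1 Introduction

Throughout, $H,H_1,H_2$ are real Hilbert spaces, and $C\subseteq H_1$, $Q\subseteq H_2$ are nonempty, closed and convex. For a bifunction $F:C\times C\to\mathbb R$, the equilibrium problem of Blum and Oettli [1] asks for $x\in C$ with
$$F(x,y)\ge0\qquad\forall y\in C.\tag{1.1}$$
We write $\mathrm{EP}(F)$ for its solution set and $T_r^F$ for its resolvent (see Lemma 2.3). Given bifunctions $F_1$ on $C$ and $F_2$ on $Q$ and a bounded linear $A:H_1\to H_2$, the split equilibrium problem studied by Kazmi and Rizvi [2] asks for a point of
$$\Gamma=\{x\in \mathrm{EP}(F_1):Ax\in \mathrm{EP}(F_2)\}.\tag{1.2}$$

Let $S=\{T(s):s\ge0\}$ be a strongly continuous semigroup of nonexpansive self-maps of $C$. Its integral means are
$$\sigma_tx=\frac1t\int_0^tT(s)x\,ds.\tag{1.3}$$

In 1997, Shimizu and Takahashi [3] used these means to approximate common fixed points of $S$. In 2010, Cianciaruso, Marino and Muglia [4] combined them with an equilibrium step. The paper [5], which is our starting point, treats (1.2) by the scheme
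$$u_n=T^{F_1}_{r_n}\big(x_n+\delta A^*(T^{F_2}_{r_n}-I)Ax_n\big),\qquad x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nP)\sigma_{s_n}u_n,\tag{1.4}$$
where $f$ is a contraction, $P$ is strongly positive and $s_n\to\infty$.

These schemes count (1.3) as one operation, although it contains an entire orbit. The semigroup is the flow of $u'+Bu\ni0$ for a maximal monotone operator $B$ [6, Theorem 4.1]. The operation comparable to one equilibrium step is the resolvent $J_r^B=(I+rB)^{-1}$. We therefore ask how many *successive* resolvent evaluations are needed for $T(t)x$ and $\sigma_tx$, when arbitrarily many may be made at once.

In 1971, Crandall and Liggett [7] bounded the error of $K$ implicit Euler steps by $O(K^{-1/2})$ for $x\in D(B)$. In 1996, Rulla [8] obtained $O(K^{-1})$ for subdifferentials; see also Nochetto, Savaré and Verdi [9]. These steps are made one after another.

Parallel integration in time goes back to Nievergelt [10] and includes waveform relaxation and the parareal method [11]; see the survey [12]. Kacewicz [13] studied its complexity for smooth ordinary differential equations. For linear generators, partial fraction expansions allow all resolvents to be evaluated simultaneously [14, 15]. In 1994, Nemirovski [16] proved lower bounds for parallel convex minimization with local information. They do not apply here, since one resolvent with a large parameter nearly minimizes a convex function. We know of no earlier sharp bounds on the number of rounds for general nonlinear semigroups.

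Motivated by (1.4), we find the optimal orders for initial points in $D(B)$, in infinite dimension.

| Generator | Bound for $K$ Euler steps | Optimal error after $K$ rounds |
|---|---|---|
| maximal monotone | $O(K^{-1/2})$ | $\Theta(K^{-1})$ |
| convex subdifferential | $O(K^{-1})$ | $\Theta(K^{-2})$ |

Thus the depth of the implicit Euler method can be reduced to its square root, and no number of processors gives a better worst-case order.

Several ingredients have precedents. Our method is Peaceman–Rachford splitting [17] applied to all time steps at once. Square-root rates for such splitting are known [18], and splitting on whole signals appears in [19]. Hiding directions round by round follows [16]. The first hard example uses a curve like Hundal's [20], and the second uses the transfer chain of [21]. The new difficulty in both is to control resolvents of *every* parameter.

## 2 Preliminaries

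For $x\in D(B)$, let $|Bx|$ be the least norm of an element of $Bx$.

**Definition 2.1** A *$K$-round method* is given $x\in H$ and $t,M>0$, but not $B$. In each of $K$ rounds it submits a finite list of queries $(r,w)\in(0,\infty)\times H$ and receives the answers $J_r^Bw$. It then outputs a point of $H$. Each list, and the output, may be any measurable function of the earlier answers and of a random seed. The lengths of the lists and all other computations are unrestricted.

**Definition 2.2** Let $\mathcal M_1$ be the class of maximal monotone $B$ with $x\in D(B)$ and $|Bx|\le M$. Let $\mathcal M_2\subseteq\mathcal M_1$ consist of the subdifferentials of proper lower semicontinuous convex functions. For either of the targets $T(t)x$ and $\sigma_tx$, put
$$E_p(K)=\inf_{K\text{-round methods}}\ \sup_{B\in\mathcal M_p}\mathbb E\,\|\text{output}-\text{target}\|,\qquad p=1,2.$$

**Remark 2.1** (i) Translating, and rescaling space and time, shows that $E_p(K)/(tM)$ does not depend on $x,t,M$.

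(ii) Suppose that a method, run with the same seed, receives identical answers from two operators with probability at least $1/2$. If their targets are at distance $d$, then one of the two expected errors is at least $d/4$.

**Lemma 2.1** [6, Chapters II and III] *Every monotone subset of $H\times H$ has a maximal monotone extension. Let $B$ be maximal monotone.*

1. *The maps $J_r^B$ and $2J_r^B-I$ are nonexpansive on $H$. As $r\to0$, $J_r^Bw$ converges, and $w\in D(B)$ if and only if $\|w-J_r^Bw\|/r$ stays bounded. In that case $\|w-J_r^Bw\|\le r|Bw|$.*
2. *For $x\in D(B)$, the orbit $u(s)=T(s)x$ is the unique Lipschitz solution of $-u'\in Bu$ a.e. with $u(0)=x$. It stays in $D(B)$, and $m(s)=|Bu(s)|$ is nonincreasing and equals $\|u'(s)\|$ a.e.*
3. *If also $B=\partial\varphi$, then $\varphi\circ u$ is Lipschitz with derivative $-m^2$ a.e.*

**Lemma 2.2** (Kirszbraun [22]) *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

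**Assumption 2.1** The bifunction $F$ satisfies $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. It is upper semicontinuous along segments in its first argument, and convex and lower semicontinuous in its second.

**Lemma 2.3** [23] *Under Assumption 2.1, for each $w$ and $r>0$ there is a unique $z=T_r^Fw\in C$ with $rF(z,y)+\langle y-z,z-w\rangle\ge0$ for all $y\in C$. There is a maximal monotone $B_F$ with zero set $\mathrm{EP}(F)$ such that $T_r^F=J_r^{B_F}$ for all $r>0$.*

For a sequence $e=(e_0,\dots,e_N)$ and a Lipschitz curve $V:[0,t]\to H$, define
$$[e]=\max_j\|e_j\|+\Big(\sum_{j=1}^N\|e_j-e_{j-1}\|^2\Big)^{1/2},\qquad [V]_N=\max_{[0,t]}\|V\|+\Big(\frac tN\int_0^t\|V'\|^2\Big)^{1/2}.$$
These norms agree when $V$ is the polygon with $V(jt/N)=e_j$.

The uniform part of the next lemma is classical [7, 8]. We include a proof because we also need the derivative.

**Lemma 2.4** *Let $B\in\mathcal M_p$, $u(s)=T(s)x$ and $h=t/N$. Let $X_N$ be the polygon with $X_N(jh)=x_j:=(J_h^B)^jx$. Then*
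$$[X_N-u]_N\le4tMN^{-p/2}.$$

*Proof.* Both curves are $M$-Lipschitz. On $((j-1)h,jh)$ we have $-X_N'\in Bx_j$, so monotonicity gives
$$\tfrac12\tfrac d{ds}\|u-X_N\|^2\le\langle u'-X_N',x_j-X_N\rangle\le2hM^2.$$
Each of the two terms of $[X_N-u]_N$ is therefore at most $2tM/\sqrt N$. This settles $p=1$.

Now let $B=\partial\varphi$. Put $u_j=u(jh)$, $m_j=m(jh)$ and $c_j=(u_{j-1}-u_j)/h$. On the $j$-th interval, for every $w$,
$$\tfrac12\tfrac d{ds}\|u-w\|^2\le\varphi(w)-\varphi(u(s))\le\varphi(w)-\varphi(u_j)-(jh-s)m_j^2.$$
Integration yields
$$\langle c_j,w-u_j\rangle\le\varphi(w)-\varphi(u_j)+\tfrac h2(\|c_j\|^2-m_j^2).\tag{2.1}$$
The choice $w=u_j$ shows that $\|c_j\|\ge m_j$, and clearly $\|c_j\|\le m_{j-1}$.

Next take $w=x_j$ in (2.1) and use $(x_{j-1}-x_j)/h\in\partial\varphi(x_j)$. With $e_j=x_j-u_j$, we get
$$2\langle e_j-e_{j-1},e_j\rangle\le h^2(m_{j-1}^2-m_j^2).$$
Hence $\|e_n\|^2+\sum_{j\le n}\|e_j-e_{j-1}\|^2\le h^2M^2$ for every $n$. The polygon $\tilde u$ through the $u_j$ thus satisfies $[X_N-\tilde u]_N\le2hM$. Finally, $\|\tilde u-u\|\le hM$ and
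$$h\int_0^t\|\tilde u'-u'\|^2=h\int_0^t\|u'\|^2-h^2\sum_j\|c_j\|^2\le h^2\sum_j(m_{j-1}^2-m_j^2)\le h^2M^2.$$
So $[\tilde u-u]_N\le 2hM$ as well. ∎

**Lemma 2.5** *Let $B:H\to H$ be $\mu$-strongly monotone and $L$-Lipschitz, and let $\vartheta>0$. Let $G$ be a monotone set with $\|g-By\|\le\vartheta$ for all $(y,g)\in G$. Then $G$ has an everywhere defined maximal monotone extension $\tilde B$ such that*
$$\|g-By\|\le\beta\vartheta\quad\text{for all }(y,g)\in\tilde B,\qquad\text{where }\beta=3+9L/\mu.$$

*Proof.* Put $d=\vartheta/\mu$. Add to $G$ all pairs $(y,By)$ with $\operatorname{dist}(y,\operatorname{dom}G)\ge d$. The resulting set $G'$ is monotone, by strong monotonicity of $B$. Every point of $H$ is within $d$ of a point of its domain. Let $\tilde B$ be a maximal monotone extension of $G'$.

Take $(y,g)\in\tilde B$ with $\Delta=g-By\ne0$. Choose $(y',g')\in G'$ with $y'$ within $d$ of $y+2d\Delta/\|\Delta\|$. Then
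$$d\|\Delta\|\le\langle\Delta,y'-y\rangle\le\langle g'-By,y'-y\rangle\le(\vartheta+3Ld)\,3d,$$
which is the asserted bound. In particular $\tilde B$ is bounded on bounded sets, so $D(\tilde B)=H$ by Lemma 2.1(1). ∎

## 3 Main Result

We first give the parallel method. The operators may differ from step to step and need not have zeros.

**Theorem 3.1** *Let $B_1,\dots,B_N$ be maximal monotone on $H$. Let $\mathbf x=(x_0,\dots,x_N)$ satisfy $x_j=J_1^{B_j}x_{j-1}$, and put $\rho=\sqrt N$. Starting from any $v^0\in H^{N+1}$ with $v_0^0=x_0$, set $v_0^{k+1}=x_0$ and, for $1\le j\le N$,*
$$\begin{cases}y_j^k=v_j^k-\rho(v_j^k-v_{j-1}^k),\\[2pt] z_j^k=2J_\rho^{B_j}y_j^k-y_j^k,\\[2pt] v_j^{k+1}=(z_j^k+\rho v_{j-1}^{k+1})/(1+\rho).\end{cases}\tag{3.1}$$
*Each iteration is one round of $N$ resolvent evaluations, and $\bar v=\frac1R\sum_{k=1}^Rv^k$ satisfies*
$$[\bar v-\mathbf x]\le(2\rho/R)^{1/2}\,[v^0-\mathbf x].\tag{3.2}$$
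*Consequently, for $0<\varepsilon<1$, the error is reduced by the factor $\varepsilon$ in $O(\sqrt N\log(2/\varepsilon))$ rounds.*

*Proof.* Put $e_j^k=v_j^k-x_j$ and $d_j^k=e_j^k-e_{j-1}^k$. Since $x_{j-1}-x_j\in B_jx_j$, the nonexpansive map $2J_\rho^{B_j}-I$ sends $x_j-\rho(x_j-x_{j-1})$ to $x_j+\rho(x_j-x_{j-1})$. Also $z_j^k=v_j^{k+1}+\rho(v_j^{k+1}-v_{j-1}^{k+1})$. Therefore
$$\|e_j^{k+1}+\rho d_j^{k+1}\|\le\|e_j^k-\rho d_j^k\|.\tag{3.3}$$

Fix $n\le N$ and let $a_k=\sum_{j=1}^n\|e_j^k-\rho d_j^k\|^2$. As $e_0^k=0$,
$$2\sum_{j=1}^n\langle e_j^k,d_j^k\rangle=\|e_n^k\|^2+\sum_{j=1}^n\|d_j^k\|^2.$$
Squaring and summing (3.3) thus gives
$$a_{k+1}+2\rho\Big(\|e_n^{k+1}\|^2+\sum_{j=1}^n\|d_j^{k+1}\|^2\Big)\le a_k.$$
Moreover $a_0\le N[e^0]^2$, because $\rho=\sqrt N$. Sum over $k$ and use convexity. Since $n$ is arbitrary, each of the two terms of $[\bar v-\mathbf x]$ is at most $(\rho/2R)^{1/2}[e^0]$. This proves (3.2).

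Call the passage from $v^0$ to $\bar v$ with $R=\lceil128\rho\rceil$ a *cycle*. Each cycle divides the error by at least $8$, which gives the last assertion. ∎

For the constant start $v^0_j=x_0$, the initial error is at most $2\sum_j\|x_j-x_{j-1}\|$. The last line of (3.1) is a linear recurrence that involves none of the operators $B_j$.

**Theorem 3.2** *Let $H$ be separable and infinite-dimensional. There are absolute constants $c_1,c_2>0$ such that, for $p=1,2$, for all $K\ge1$, and for both targets $T(t)x$ and $\sigma_tx$,*
$$c_1\frac{tM}{K^p}\le E_p(K)\le c_2\frac{tM}{K^p}.\tag{3.4}$$
*One deterministic method attains both upper bounds in every real Hilbert space. It makes at most $K^2$ queries per round and approximates the orbit uniformly on $[0,t]$. The lower bound for $p=2$ remains valid if each answer also includes the value $\varphi(J_r^{\partial\varphi}w)$.*

*Proof.* **Step 1. The upper bounds.** Put $N_i=4^i$ and $\epsilon_i=4tM2^{-pi}$. Let $V_0\equiv x$. Obtain the polygon $V_i$ by one cycle with $N=N_i$ and $B_j=(t/N_i)B$, started from the values of $V_{i-1}$ on the finer grid.

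We claim that $[V_i-u]_{N_i}\le3\epsilon_i$. This holds for $i=0$. The norms $[\,\cdot\,]_N$ decrease with $N$, and $\epsilon_{i-1}\le4\epsilon_i$. Hence Lemma 2.4 and Theorem 3.1 give, inductively,
$$[V_i-u]_{N_i}\le\epsilon_i+\tfrac18[V_{i-1}-X_{N_i}]_{N_i}\le\epsilon_i+\tfrac18(3\epsilon_{i-1}+\epsilon_i)\le3\epsilon_i.$$

Computing $V_i$ takes $256(2^i-1)$ rounds. Take the largest $i$ for which this is at most $K$. Then $K/512<2^i\le K$, so
$$\max_{0\le s\le t}\|V_i(s)-T(s)x\|\le12\,(512/K)^p\,tM.$$
The mean of $V_i$ approximates $\sigma_tx$ with the same bound.

**Step 2. The lower bound for subdifferentials.** The idea is to let a clock variable turn a small vector through $K+1$ unknown directions. Each round will expose only one of them.

Write $H=\mathbb R\times H'$, and let $(f_i)_{i\ge0}$ be an orthonormal basis of $H'$. Fix a smooth nondecreasing $\theta:[0,1]\to[0,\pi/2]$ that equals $0$ near $0$ and $\pi/2$ near $1$. For orthonormal $b_0,\dots,b_k\in H'$ define
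$$\eta_k(s)=\cos\theta(s-j)\,b_j+\sin\theta(s-j)\,b_{j+1}\qquad(j\le s\le j+1,\ 0\le j<k),$$
with $\eta_k=b_0$ for $s\le0$ and $\eta_k=b_k$ for $s\ge k$. Its first three derivatives are bounded by an absolute constant $\Lambda\ge1$. Set
$$m=K+1,\qquad\ell=\frac1{5m},\qquad a=\frac{\ell^2}{2\Lambda},\qquad q_k(\tau,y)=-\frac\ell{2\Lambda}\langle\eta_k'(\tau/\ell),y\rangle.$$
For $\vartheta\ge0$ let
$$\varphi_k(\tau,y)=\tfrac12(\tau-1)^2+\tfrac12\|y\|^2+\max\{0,q_k(\tau,y)-\vartheta\}\quad\text{if }\|y\|\le\ell,$$
and let $\varphi_k=+\infty$ otherwise.

On this cylinder, the second derivative of $q_k$ in a direction $(\alpha,v)$ is at least
$$-\tfrac12\alpha^2-|\alpha|\|v\|\ge-\alpha^2-\|v\|^2.$$
So $\varphi_k$ is a maximum of two convex functions there, and it is convex and lower semicontinuous on $H$. For $k\le m$ we have $\varphi_m\ge\varphi_k$, with equality where $\tau\le k\ell$.

Take $b_0=f_0$, $x=(0,ab_0)$ and $t=1$. Then $\nabla\varphi_m(x)=(-1,ab_0)$, so we may take $M=2$.

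*The orbit.* First let $\vartheta=0$, and write $\eta=\eta_m$. Define
$$\tau'=\frac{1-\tau}{1+\frac a{2\Lambda}e^{-2s}\|\eta'(\tau/\ell)\|^2},\quad\tau(0)=0,\qquad y(s)=ae^{-s}\eta(\tau(s)/\ell).$$
Since $\langle\eta',\eta\rangle=0$ and $\langle\eta'',\eta\rangle=-\|\eta'\|^2$, along this curve
$$q_m=0,\qquad\nabla q_m=\Big(\frac a{2\Lambda}e^{-s}\|\eta'\|^2,\ -\frac a\ell\eta'\Big).$$
Also $(1-\tau)/2\le\tau'\le1-\tau$, so $\lambda=e^{-s}\tau'$ lies in $[0,1]$. Substitution gives
$$-(\tau',y')=(\tau-1,y)+\lambda\nabla q_m\in\partial\varphi_m(\tau,y).$$
Hence this curve is the orbit of $x$.

For $s\ge1/2$ we have $\tau(s)\ge1-e^{-1/4}>m\ell$, and so $y(s)=ae^{-s}b_m$. At all times $\langle y(s),b_m\rangle\ge0$. The $b_m$-component of either target is therefore at least $a/(2e)$.

Passing to $\vartheta>0$ lowers $\varphi_m$ by an amount in $[0,\vartheta]$. Adding the two subgradient inequalities shows that the squared distance between the two orbits grows at rate at most $2\vartheta$. Fix $\vartheta>0$ with $a/(2e)-\sqrt{2\vartheta}\ge a/6$. For every choice of $b_1,\dots,b_m$, the $b_m$-component of either target is then at least $a/6$.

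*The resolvents.* Suppose that a query point $(\tau_0,w)$ satisfies
$$|\langle w,b_j\rangle|\le\vartheta\qquad(k\le j\le m).\tag{3.5}$$
We claim that $\varphi_m$ and $\varphi_k$ give the same answer and the same value, for every $r>0$.

Let $(\tau,y)$ be the answer for $\varphi_k$. It minimizes $\varphi_k+\|\cdot-(\tau_0,w)\|^2/(2r)$. Since $\varphi_m\ge\varphi_k$, it suffices to show that the two functions agree at $(\tau,y)$. This is clear if $\tau\le k\ell$. If $\tau>k\ell$, then $q_k(\tau,\cdot)=0$, so $y=cw$ with $0\le c\le1$. Also $\eta_m'(\tau/\ell)$ is zero or lies in the span of $b_j,b_{j+1}$ for some $j\ge k$. Thus $q_m(\tau,y)\le\ell\vartheta/\sqrt2\le\vartheta$, and the claim follows.

*The choice of directions.* Given a method, we simulate it by answering round $k$ with $\varphi_k$. Put $i_0=0$. Once $b_0,\dots,b_{k-1}$ are fixed, so is the distribution of the finite list in round $k$. Choose $i_k>i_{k-1}$ so large that, with probability at least $1-1/(2K)$, all its points satisfy $|\langle w,f_i\rangle|\le\vartheta$ for every $i\ge i_k$. Put $b_k=f_{i_k}$. After round $K$, put $b_m=\pm f_{i_K+1}$.

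With probability at least $1/2$, condition (3.5) holds in every round. On this event, both choices of sign reproduce the simulated run. Their targets are at distance at least $a/3$. By Remark 2.1(ii), one expected error is at least
$$\frac a{12}=\frac1{600\Lambda(K+1)^2}.$$
Remark 2.1(i) now gives the lower bound for $p=2$.

**Step 3. A monotone operator whose resolvents advance one level at a time.** Let $n\ge8$ be an integer, to be fixed below. Regard $Z=\mathbb C^{n+1}$, with standard basis $b_0,\dots,b_n$, as a real Hilbert space. Let $Z_*$ be the same space with the norm $\|v\|_*^2=\sum_j4^j|v_j|^2$. Put $\omega_j=\sqrt{(j+1)(n-j)}/n\le1$, so that $\omega_{-1}=\omega_n=0$, and define
$$\Omega b_j=6i\,b_j+\omega_{j-1}b_{j-1}-\omega_jb_{j+1}.$$
This operator is skew on $Z$, with $\|\Omega\|\le8$ and $\|\Omega-6iI\|_*\le5/2$. As $|1+6ir|-5r/2\ge(1+r)/2$,
$$\|\Omega\|_*\le9,\qquad\|(I+r\Omega)^{-1}\|_*\le\frac2{1+r}\quad(r>0).\tag{3.6}$$

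Differentiation verifies that the coordinates of $e^{-s\Omega}b_0$ are
$$e^{-6is}\binom nj^{1/2}\cos^{n-j}(s/n)\sin^j(s/n).$$
Let $\Pi$ project onto the coordinates $j\ge n/2$. The squared moduli form a binomial distribution, and Markov's inequality applied to $n-j$ gives
$$\|\Pi e^{-s\Omega}b_0\|^2\ge\tfrac12\qquad(\pi n/3\le s\le\pi n/2).\tag{3.7}$$

*An interpolation map.* We claim that there is a map $\Psi:Z_*^3\to Z_*$, Lipschitz with an absolute constant $L_0$, such that
$$\Psi\Big(\big(w+\tfrac{v}{1+r\lambda}\big)_{\lambda=1,2,3}\Big)=w+(I+r\Omega)^{-1}v\qquad(w,v\in Z,\ r>0).\tag{3.8}$$
Indeed, take two triples of this form, with parameters $r$ and $r'$. Their difference can be written as
$$\Delta(\lambda)=\frac{p_0+\lambda p_1+\lambda^2p_2}{(1+r\lambda)(1+r'\lambda)},$$
with $p_0,p_1,p_2\in Z$. The corresponding right sides of (3.8) differ by
$$(I+r\Omega)^{-1}(I+r'\Omega)^{-1}(p_0+\Omega p_1+\Omega^2p_2).\tag{3.9}$$
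Quadratic interpolation at $1,2,3$ bounds each $\|p_j\|_*$ by an absolute multiple of $(1+r)(1+r')\max_{\lambda=1,2,3}\|\Delta(\lambda)\|_*$. By (3.6), the factor $(1+r)(1+r')$ cancels in (3.9). So (3.8) defines a Lipschitz map on such triples, and Lemma 2.2 extends it. Note that $\Psi(0)=0$.

*The operator.* Put $\kappa=\max\{16,42L_0\}$ and $n=\lceil2K\log_2\kappa\rceil$. Let $Y$ be the finite-dimensional space of triples $(v,z,\zeta)$, where $v\in Z$, $\zeta\in\mathbb R$ and $z=(z_0,\dots,z_K)$ with $z_k=(z_k^1,z_k^2,z_k^3)\in Z_*^3$. Its squared norm is $\|v\|^2+\|z\|^2+\zeta^2$, where
$$\|z\|^2=\sum_{k=0}^K\kappa^{-2k}\sum_{\lambda=1}^3\|z_k^\lambda\|_*^2.$$
With $z_{-1}=0$, define
$$\Phi(z)_k^\lambda=\lambda z_k^\lambda+(\Omega-\lambda I)\Psi(z_{k-1}),\qquad\chi(v,z)=\max\{0,\|\Pi v\|-\|z\|\},$$
$$\mathcal B(v,z,\zeta)=\big(\Omega v,\ \Phi(z),\ 0\big)+\tfrac1n\big(v,\ z,\ \zeta-\chi(v,z)\big).$$

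The coupling term in $\Phi$ has Lipschitz constant at most $12\sqrt3L_0/\kappa\le1/2$. Hence $\Phi$ is $\frac12$-strongly monotone and $\frac72$-Lipschitz. The function $\chi$ is $\sqrt2$-Lipschitz, and $1-1/\sqrt2>1/4$. It follows that $\mathcal B$ is $9$-Lipschitz and $\mu$-strongly monotone, with $\mu=1/(4n)$. Also $\mathcal B(0)=0$.

Consider the increasing subspaces
$$Y_k=\{(v,z,0):z_j^\lambda=v\text{ for all }j\ge k\text{ and all }\lambda\},\qquad0\le k\le K.$$
On $Y_K$ we have $\|z\|\ge\kappa^{-K}2^{n/2}\|\Pi v\|\ge\|\Pi v\|$, so $\chi=0$ there. We show that
$$J_r^{\mathcal B}(Y_k)\subseteq Y_{k+1}\qquad(r>0,\ 0\le k<K).\tag{3.10}$$

Let $(v,z,\zeta)$ be the image of a point of $Y_k$. Divide the resolvent equation by $1+r/n$ and put $r'=r/(1+r/n)$. For some $v_0\in Z$ we obtain
$$v+r'\Omega v=v_0,\qquad z_j^\lambda+r'\Phi(z)_j^\lambda=v_0\quad(j\ge k).$$
With $w_j=\Psi(z_{j-1})$, the second equation reads
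$$z_j^\lambda=w_j+\frac{v_0-(I+r'\Omega)w_j}{1+r'\lambda}.\tag{3.11}$$
By (3.8), $\Psi(z_j)=(I+r'\Omega)^{-1}v_0=v$ for every $j\ge k$. For $j\ge k+1$ we thus have $w_j=v$, and (3.11) gives $z_j^\lambda=v$. Then $\chi(v,z)=0$, so $\zeta=0$. This proves (3.10).

*The orbit.* Let $\xi\in Y_0$ be the point with $v=b_0$. Its $z$-part has norm at most $2$, so $\|\mathcal B\xi\|\le9\sqrt5<21$. Along its orbit,
$$v(s)=e^{-s/n}e^{-s\Omega}b_0,\qquad\|z(s)\|\le2e^{-s/2},\qquad\zeta'=(\chi-\zeta)/n.$$
By (3.7), on $[\pi n/3,\pi n/2]$ we have
$$\chi\ge e^{-\pi/2}/\sqrt2-2e^{-\pi n/6}\ge\tfrac1{10}.$$
Hence $\zeta\ge0$ at all times, and $\zeta\ge e^{-3}\pi/60\ge1/400$ on $[2n,3n]$. For $t=3n$, the last coordinate of either target is at least $1/1200$.

**Step 4. The lower bound for maximal monotone operators.** Let $(f_i)_{i\ge0}$ now be an orthonormal basis of $H$, and let $H^{(i)}$ be the closed span of $\{f_j:j\ge i\}$. By an *embedding* we mean a linear isometry $U$ from $Y$ into the span of finitely many $f_j$. Put
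$$B_U=U\mathcal BU^*+I-UU^*.$$
This operator is $\mu$-strongly monotone and $9$-Lipschitz, and
$$J_r^{B_U}w=UJ_r^{\mathcal B}U^*w+\frac{w-UU^*w}{1+r}.\tag{3.12}$$

Let $\beta$ be the constant of Lemma 2.5. For a small $\vartheta_0>0$, put $\vartheta_k=(\beta+18\beta/\mu)^k\vartheta_0$. Fix an embedding $U_0$ and let $x=U_0\xi$. Let $\mathcal U_0$ consist of the embeddings that agree with $U_0$ on $Y_0$. Put $G_0=\emptyset$ and $i_0=0$.

Given a method, we construct a simulated run, decreasing families $\mathcal U_k$ and increasing monotone sets $G_k$ such that
$$\|g-B_Uy\|\le\vartheta_k\qquad\big((y,g)\in G_k,\ U\in\mathcal U_k\big).\tag{3.13}$$

Suppose that rounds $1,\dots,k-1$ have been defined. Choose $i_k\ge i_{k-1}$ so large that $H^{(i_k)}\perp U_{k-1}Y_{k-1}$ and that, with probability at least $1-1/(2K)$, every point $w$ queried in round $k$ satisfies
$$\|P_{H^{(i_k)}}w\|\le\vartheta_{k-1}.\tag{3.14}$$
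Choose $U_k$ to agree with $U_{k-1}$ on $Y_{k-1}$ and to map $Y_{k-1}^\perp$ into $H^{(i_k)}$. Let $\mathcal U_k$ consist of the embeddings that agree with $U_k$ on $Y_k$ and map $Y_k^\perp$ into $H^{(i_k)}$. Then $U_k\in\mathcal U_k\subseteq\mathcal U_{k-1}$.

Apply Lemma 2.5 to $G_{k-1}$ and $B_{U_k}$, and answer round $k$ with the resulting operator $\tilde B_k$. Form $G_k$ by adding to $G_{k-1}$ all pairs
$$y=J_r^{\tilde B_k}w,\qquad g=(w-y)/r,$$
with $r>0$ and $w$ satisfying (3.14). Since $G_k\subseteq\tilde B_k$, this set is monotone.

To verify (3.13) for a new pair, put $w'=w-P_{H^{(i_k)}}w$. For $U\in\mathcal U_k$, the vector $U^*w'$ lies in $Y_{k-1}$ and does not depend on $U$. By (3.10) and (3.12), neither $y'=J_r^{B_U}w'$ nor $B_Uy'=(w'-y')/r$ depends on $U$. Strong monotonicity of $B_{U_k}$ gives
$$(1+r\mu)\|y-y'\|\le(1+r\beta)\vartheta_{k-1},$$
so $\|y-y'\|\le\beta\vartheta_{k-1}/\mu$. Consequently
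$$\|g-B_Uy\|\le\|g-B_{U_k}y\|+18\|y-y'\|\le\vartheta_k,$$
as required.

Finally, let $U^+=U_K$, and let $U^-$ be $U_K$ composed with the reflection $\zeta\mapsto-\zeta$. Both belong to $\mathcal U_K$. Apply Lemma 2.5 to $G_K$ and $B_{U^\pm}$ to obtain operators $B^\pm$. Both contain $G_K$, so both reproduce the simulated run with probability at least $1/2$.

We have $|B^\pm x|\le21+\beta\vartheta_K$. By monotonicity, on $[0,3n]$ the orbit of $x$ under $B^\pm$ stays within $3n\beta\vartheta_K$ of its orbit under $B_{U^\pm}$. The latter is the image under $U^\pm$ of the orbit in Step 3. For $\vartheta_0$ small enough, we may therefore take $M=22$, and the two targets are at distance at least $1/1000$.

By Remark 2.1(ii), one expected error is at least $1/4000$. Since $t=3n$ is at most an absolute multiple of $K$, Remark 2.1(i) gives the lower bound for $p=1$. ∎

We record three consequences.

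**Corollary 3.1** *Let $H_1$ be separable and infinite-dimensional, and consider the mean $\sigma_{s_n}u_n$ in (1.4) at a given point $u_n\in D(B)$ with $|Bu_n|\le M$. As $s_nM/\varepsilon\to\infty$, the number of rounds necessary and sufficient for worst-case expected error $\varepsilon$ has order $s_nM/\varepsilon$ for maximal monotone $B$. For subdifferentials it has order $\sqrt{s_nM/\varepsilon}$.*

*Proof.* Solve (3.4) for $K$. ∎

**Corollary 3.2** *Let $H$ be separable and infinite-dimensional, and let $1\le K\le c_1\sqrt N/8$. Every $K$-round method for computing $(J_h^B)^Nx$ has worst-case expected error at least $c_1NhM/(2K)$ on $\mathcal M_1$. In particular, the exponent $1/2$ in the bound $O(N^{1/2}\log(2/\varepsilon))$ of Theorem 3.1 cannot be lowered.*

*Proof.* Apply (3.4) and Lemma 2.4 with $t=Nh$, and note that $4/\sqrt N\le c_1/(2K)$. For the last assertion take $\varepsilon=1/N$; the constant start has error at most $2NhM$. ∎

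**Corollary 3.3** *Let $F_1,F_2$ satisfy Assumption 2.1, and let $\Gamma\ne\emptyset$. Suppose that $\delta>0$, $\delta\|A\|^2\le1$, $r_n>0$ and $0<\varepsilon<1$. The first $N$ iterates of*
$$x_n=T^{F_1}_{r_n}\big(x_{n-1}+\delta A^*(T^{F_2}_{r_n}-I)Ax_{n-1}\big)$$
*can all be computed within $\varepsilon\operatorname{dist}(x_0,\Gamma)$ in $O(\sqrt N\log(2/\varepsilon))$ rounds. Each round uses linear operations and $N$ evaluations of resolvents of each bifunction, with parameters $\sqrt{2N}\,r_n$.*

*Proof.* We use a dilation as in [24]. Give $H_2\times H_1$ the squared norm $\delta\|y\|^2+\|w\|^2$. Then $Wx=(Ax,(I-\delta A^*A)^{1/2}x)$ is a linear isometry. The operators
$$B'(y,w)=B_{F_2}y\times\{0\},\qquad B''=\{(Wx,g):W^*g\in B_{F_1}x\}$$
are maximal monotone, with resolvents $(y,w)\mapsto(T_r^{F_2}y,w)$ and $WT_r^{F_1}W^*$. Direct calculation gives
$$Wx_n=J_{r_n}^{B''}J_{r_n}^{B'}Wx_{n-1}.$$
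So the iterates form part of a chain of $2N$ resolvent steps.

Every point of $W\Gamma$ is a zero of both operators. By firm nonexpansiveness, the constant start has error at most $3\operatorname{dist}(x_0,\Gamma)$ in the norm $[\,\cdot\,]$. Apply Theorem 3.1, and then $W^*$. ∎

## 4 Numerical Example

We give two examples that can be checked by hand. The first adapts Kiefer's argument for monotone integrands [25]. It shows that a deterministic method cannot reach the order $K^{-2}$ with one evaluation per round.

**Example 4.1** Let $H=\mathbb R$, $x=0$, $t=M=1$ and $B_0y=y-1$. Run a deterministic method on $B_0$, with $n$ evaluations in all. Let $0=y_0<\dots<y_k=1/4$ consist of these two endpoints and the answers between them, so that $k\le n+1$.

Define $B_1=y_i-1$ on $(y_{i-1},y_i)$ and $B_1=B_0$ outside $[0,1/4]$, and fill in the jumps. Both operators belong to $\mathcal M_2$, and they give the same answers. Both orbits reach $1/4$ by time $1/3$, but the second is delayed by
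$$\sum_i\int_{y_{i-1}}^{y_i}\Big(\frac1{1-y_i}-\frac1{1-y}\Big)dy\ge\frac12\sum_i(y_i-y_{i-1})^2\ge\frac1{32(n+1)}.$$
The first orbit has speed at least $1/e$ on $[0,1]$. So one of the two errors at time $1$ is at least $1/(64e(n+1))$.

The second example shows that nonlinearity is essential to the lower bounds.

**Example 4.2** Let $B\in\mathcal M_1$ be linear, and put $g(\zeta)=(e^{-t\zeta}-1)/\zeta$. In the uniform norm on $\operatorname{Re}\zeta\ge0$, the closed real span of the functions $(1+r\zeta)^{-1}$, $r>0$, contains all powers $(1+\zeta)^{-j}$, $j\ge1$. It therefore contains $g$, by polynomial approximation on a disc.

Choose $\sum_ia_i(1+r_i\zeta)^{-1}$ within $\varepsilon$ of $g$. Von Neumann's inequality gives
$$\Big\|T(t)x-x-\sum_ia_i\frac{x-J_{r_i}^Bx}{r_i}\Big\|\le\varepsilon M.$$
For linear generators, one round thus achieves any prescribed accuracy.

## Conclusion

For initial points in the domain of the generator, in a separable infinite-dimensional Hilbert space, $K$ rounds of resolvent evaluations give optimal error of order $K^{-1}$ for maximal monotone generators and $K^{-2}$ for convex subdifferentials. The same orders govern the integral means used in viscosity methods. The underlying square-root reduction in depth applies to every composition of resolvents, including the split equilibrium iteration.

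The constants have not been optimized. The method of Theorem 3.2 uses $O(K^3)$ evaluations in all. We have not determined the least total work compatible with the optimal number of rounds, or the situation in a fixed finite dimension.
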